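\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{\textbf{Second-order coding rate for energy-constrained entanglement-assisted communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the second-order coding rate for entanglement-assisted classical communication when every codeword must obey a total energy bound with certainty. The channel is arbitrary, and its input and output may be infinite-dimensional. We assume that the number of input energy levels grows at most polynomially, and we exclude the single energy, if there is one, at which the capacity saturates. The dispersion equals the mutual information variance minus the energy variance weighted by the squared slope of the capacity. Khabbazi Oskouei, Mancini, and Wilde derived a lower bound on this rate from their quantum union bound and asked whether it is tight. We find that in general it is not. Under the mean energy constraint that they considered, we determine the first-order rate at every error probability. For non-identity phase-insensitive bosonic Gaussian channels, we give the dispersion in closed form and find the second-order term under both constraints.
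\end{abstract}

\section{Introduction}

The normal approximation describes how close a code of finite length can come to capacity. Consider a classical memoryless channel whose codewords must have cost at most $nP$. Under regularity conditions, the largest number $M$ of messages that can be sent in $n$ uses with error probability $\varepsilon$ satisfies \cite{Hay09,PPV10,KV15}
\begin{equation}
\ln M=nC(P)+\sqrt{nv}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),
\end{equation}
where $\Phi$ is the standard normal distribution function. The dispersion $v$ is generally smaller than the variance of the information density. Part of that variance comes from fluctuations of the cost, and a good code suppresses them.

The corresponding problem for entanglement-assisted communication \cite{BSST02,Hol04} is harder for three reasons. The inputs can be entangled across channel uses. The channels of most physical interest are infinite-dimensional. Finally, the optimal input need not commute with the energy observable, so that a codeword has no composition on which to condition.

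Khabbazi Oskouei, Mancini, and Wilde used their quantum union bound to prove that
\begin{equation}
\ln M\geq nI(\rho)+\sqrt{nV(\rho)}\,\Phi^{-1}(\varepsilon)+O(\ln n) \label{eq:omw}
\end{equation}
under a mean energy constraint \cite[Theorem~11]{OMW19}. Here $\rho$ is an input of mean energy at most $P$ that satisfies certain moment conditions, and $I(\rho)$ and $V(\rho)$ are its mutual information and mutual information variance. They left open whether \eqref{eq:omw} is tight. Recently, Fang and Song \cite{FS26} and Berta and Cheng \cite{BC26} showed that the optimized bound is tight to second order for finite-dimensional channels without a constraint, as conjectured in \cite{DTW16}. Here we treat the constrained, infinite-dimensional problem, for which the answer is different.

\section{Summary of results}

All logarithms are natural and all Hilbert spaces are separable. Let $\mathcal N_{A\to B}$ be a quantum channel. Let $G=\sum_jg_j|e_j\rangle\langle e_j|$ be an energy observable on $A$, with $0=g_1\leq g_2\leq\cdots$. We assume that for some constant $K$,
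\begin{equation}
\#\{j:g_j\leq x\}\leq K(1+x)^K\qquad\text{for all }x\geq0. \label{eq:growth}
\end{equation}
This holds in finite dimensions and for finitely many bosonic modes. For an operator $Q$, we write $Q^{(n)}$ for the sum of its copies on $n$ systems.

An entanglement-assisted code consists of an arbitrary shared state, an encoding channel for each message, and a decoding measurement. Let $M^*(n,\varepsilon,P)$ be the largest size of a code for $\mathcal N^{\otimes n}$ with average error at most $\varepsilon$ whose channel inputs are supported where $G^{(n)}\leq nP$. Let $\overline M(n,\varepsilon,P)$ be the largest size when, as in \cite{OMW19}, only the expectation of $G^{(n)}$, averaged over messages, must be at most $nP$.

For an input $\rho$ with purification $\phi_{RA}$ and $\zeta_{RB}=\mathcal N(\phi_{RA})$, the quantities $I(\rho)$ and $V(\rho)$ are the relative entropy and relative entropy variance of $\zeta_{RB}$ with respect to $\zeta_R\otimes\zeta_B$. Set
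\begin{equation}
C(P)\equiv\max_{\Tr\{G\rho\}\leq P}I(\rho),\qquad P_{\rm sat}\equiv\inf\{P\geq0:C(P)=\sup C\}\in[0,\infty],
\end{equation}
and let $\mathcal D^*(P)$ be the set of maximizers. The function $C$ is concave and nondecreasing. Our main result is the following:

\begin{theorem}[Second-order coding rate]\label{thm:main}
Let $\mathcal N$ be any quantum channel, let $G$ satisfy \eqref{eq:growth}, let $\varepsilon\in(0,1)$, and let $P>0$ with $P\neq P_{\rm sat}$. Let $\lambda$ be the left derivative of $C$ at $P$. For $\rho\in\mathcal D^*(P)$, define
\begin{equation}
v(\rho)\equiv V(\rho)-\lambda^2\Var_\rho(G), \label{eq:v}
\end{equation}
where the last term is read as zero if $\lambda=0$. Let $v_\varepsilon$ be the minimum of $v$ over $\mathcal D^*(P)$ if $\varepsilon<1/2$, and the maximum otherwise. Then
\begin{equation}
\ln M^*(n,\varepsilon,P)=nC(P)+\sqrt{nv_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \label{eq:main}
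\end{equation}
The inequality $\leq$ holds also at $P=P_{\rm sat}$.
\end{theorem}

The finiteness of these quantities and the existence of the extrema are part of the conclusion. The optimal input need not be unique, be faithful, or commute with $G$.

Suppose that $P<P_{\rm sat}$, that $\varepsilon<1/2$, and that every optimal input has nonzero energy variance. Then \eqref{eq:main} exceeds \eqref{eq:omw} by a term of order $\sqrt n$, even though our constraint is stricter. Under the mean constraint itself, a gap appears already at first order whenever $P<P_{\rm sat}$:

\begin{corollary}\label{cor:mean}
For any channel, any $G$ satisfying \eqref{eq:growth}, $P>0$, and $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}\tfrac1n\ln\overline M(n,\varepsilon,P)=C\big(P/(1-\varepsilon)\big).
\]
\end{corollary}

We can say more about the channels singled out in \cite{OMW19}. A phase-insensitive Gaussian channel with gain $\kappa>0$ and noise $b\geq\max\{0,\kappa-1\}$ maps mean photon number $N$ to $N_B=\kappa N+b$. This family consists of the thermal-loss, amplifier, and additive-noise channels. Put $u(x)=x(x+1)$ and
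\[
J=\sqrt{(N+N_B+1)^2-4\kappa u(N)},\quad N_\pm=\frac{J-1\pm(N_B-N)}2,\quad c_\pm=\frac{N+N_B+1\pm J}{2J}.
\]
For $X\in\{B,+,-\}$, put $u_X=u(N_X)$ and $\beta_X=\ln(1+1/N_X)$. Omitting terms with $N_X=0$, define
\begin{multline}
v(N)\equiv\beta_B^2u_B+\beta_+^2u_++\beta_-^2u_--2\beta_B(c_+\beta_+u_++c_-\beta_-u_-)\\
-\big[\kappa\beta_Bu(N)-c_-\beta_+u_+-c_+\beta_-u_-\big]^2/u(N). \label{eq:vN}
\end{multline}
The capacity is $C(N)=g(N)+g(N_B)-g(N_+)-g(N_-)$, where $g(x)=(x+1)\ln(x+1)-x\ln x$ \cite{HW01}.

\begin{theorem}\label{thm:gauss}
Let $\mathcal N$ be such a channel, other than the identity, and let $G$ be the photon number. For all $P>0$ and $\varepsilon\in(0,1)$,
\begin{align}
\ln M^*(n,\varepsilon,P)&=nC(P)+\sqrt{nv(P)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),\label{eq:g1}\\
\ln\overline M(n,\varepsilon,P)&=nC(N)-\sqrt{v(N)\,n\ln n}+o(\sqrt n),\qquad N=P/(1-\varepsilon).\label{eq:g2}
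\end{align}
\end{theorem}

For the pure-loss channel, \eqref{eq:vN} reduces to
\[
v(N)=\kappa(1-\kappa)N\left[\ln\Big(1+\frac1{\kappa N}\Big)+\ln\Big(1+\frac1{(1-\kappa)N}\Big)\right]^2 .
\]
At $\kappa=1/2$ and $N=1$ this is about $1.21$, whereas the variance in \eqref{eq:omw} is about $2.17$. As $N\to\infty$, the former tends to zero and the latter to one.

We now compare with earlier work. Taking $G=0$ in finite dimensions recovers the second-order formula of \cite{FS26,BC26}, although not the finer remainder of \cite{FS26}. Our converse uses a different method from theirs. Formula \eqref{eq:v} has the same shape as the classical one \cite{Hay09,KV15}. For communication without entanglement assistance, second-order results under cost constraints appear in \cite{WRG16,MWW26a,MWW26b}. The failure of the strong converse under a mean photon-number constraint was observed in \cite{WW14}, and \eqref{eq:g2} parallels the classical Gaussian result of \cite{YCDP15}. To our knowledge, no second-order converse was previously available for energy-constrained entanglement-assisted communication over infinite-dimensional channels.

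Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, Section~\ref{sec:mean} proves Corollary~\ref{cor:mean}, and Section~\ref{sec:gauss} proves Theorem~\ref{thm:gauss}. Section~\ref{sec:concl} lists some open problems.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a Stinespring isometry $U:A\to BE$ of $\mathcal N$, and write $C=C(P)$. The symbol $\mathsf N$ denotes a standard normal variable.

\subsection{Information quantities}

For a unit vector $\theta\in RBE$, define
\begin{equation}
Z(\theta)\equiv\ln\theta_E-\ln\theta_R-\ln\theta_B,
\end{equation}
with logarithms set to zero on kernels. The three terms commute. By the Schmidt decomposition across $RB:E$, the distribution of $Z(\theta)$ in $\theta$ is that of the Nussbaum--Szko{\l}a log-likelihood ratio of $\theta_{RB}$ and $\theta_R\otimes\theta_B$, which is called $Z$ in \cite[Appendix~A]{OMW19}. This representation is also used in \cite{FS26,BC26}. We denote the mean by $I(\theta)$. If $\theta=U\phi$ and $\phi$ purifies $\rho$, then the mean and variance are $I(\rho)$ and $V(\rho)$.

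Call a family of unit vectors \emph{tame} if there are $c,\alpha>0$ such that the decreasingly ordered eigenvalues of every $\theta_R$ satisfy $\sum_{j>k}p_j\leq ck^{-\alpha}$ for all $k\geq1$. By \eqref{eq:growth}, inputs of bounded mean energy give a tame family, because
\begin{equation}
\sum_{j>k}p_j\leq\sum_{j>k}\langle e_j|\rho|e_j\rangle\leq(1+\Tr\{G\rho\})(K/k)^{1/K}. \label{eq:tame}
\end{equation}
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cont}
Within a tame family:
\begin{enumerate}
\item[(i)] $Z(\theta)$ has uniformly exponential tails in $\theta$.
\item[(ii)] If $\theta_n\to\theta$, then $Z(\theta_n)\theta_n\to Z(\theta)\theta$ in norm.
\item[(iii)] Along a $C^1$ path, $\frac d{dt}I(\theta_t)=2\re\langle\dot\theta_t|Z(\theta_t)\theta_t\rangle$.
\end{enumerate}
\end{lemma}

The set $\{\rho:\Tr\{G\rho\}\leq P\}$ is compact in trace norm, and canonical purifications depend continuously on $\rho$. Hence $I$ is continuous on this set, and $\mathcal D^*(P)$ is nonempty and compact. Since $I$ is concave \cite{HS10}, so is $C$, and
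\begin{equation}
I(\rho)\leq C+\lambda(\Tr\{G\rho\}-P)\qquad\text{for every $\rho$ of finite energy}. \label{eq:lagr}
\end{equation}
Note that $\lambda>0$ if $P<P_{\rm sat}$, and $\lambda=0$ if $P>P_{\rm sat}$.

\begin{lemma}\label{lem:kkt}
Let $\phi$ purify $\rho\in\mathcal D^*(P)$, and let $\theta=U\phi$. If $\lambda>0$, then $\Tr\{G\rho\}=P$ and $\phi$ is in the domain of $G$. In all cases,
\begin{equation}
U^\dag Z(\theta)\theta=\big(C+\lambda(G-P)\big)\phi,\qquad v(\rho)=\|(I-UU^\dag)Z(\theta)\theta\|^2. \label{eq:kkt}
\end{equation}
In particular, $v$ is finite and continuous on $\mathcal D^*(P)$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lagr} gives $\lambda(\Tr\{G\rho\}-P)=0$, so $\rho$ attains equality in it. Take $\chi\in R\otimes\operatorname{span}\{e_1,\dots,e_k\}$, and differentiate both sides of \eqref{eq:lagr} at $t=0$ along $(\phi+t\chi)/\|\phi+t\chi\|$. Lemma~\ref{lem:cont}(iii) gives
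\[
\re\langle\chi|U^\dag Z(\theta)\theta-(C-\lambda P)\phi\rangle=\lambda\re\langle G\chi|\phi\rangle .
\]
These vectors $\chi$ form a core for $G$, which proves the domain statement and the first identity. The second follows by splitting $(Z(\theta)-C)\theta$ along the range of $U$ and its orthogonal complement.
\end{proof}

\subsection{Lower bound}

We use two known results. Let $\Psi=U^{\otimes n}\psi$ and $0<\eta<\varepsilon$. Suppose that a test $0\leq T\leq I$ on $RB^n$ satisfies
\begin{equation}
\Tr\{T\Psi_{RB^n}\}\geq1-\varepsilon+\eta,\qquad\Tr\{T(\Psi_R\otimes\Psi_{B^n})\}\leq e^{-r}. \label{eq:test}
\end{equation}
Then sequential decoding gives a code with $\lfloor\eta^2e^r/4\rfloor$ messages and error at most $\varepsilon$, whose channel input is $\psi_{A^n}$ for every message \cite[Theorem~6 and its proof]{OMW19}. Such a test exists whenever $\Pr\{Z(\Psi)<r\}\leq\varepsilon-\eta$; see \cite{Li14} and \cite[Lemma~12]{OMW19}.

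We will apply this to a state confined to a thin energy shell. The following estimate, in the spirit of Kalton's commutator bounds \cite{Kal89}, lets us compute the distribution of $Z$ for a superposition without knowing its marginals.

\begin{lemma}\label{lem:swap}
For all unit vectors $\theta,\theta'\in RBE$ and real $t$,
\[
\big|\langle\theta'|e^{itZ(\theta)}\theta\rangle-\langle e^{-itZ(\theta')}\theta'|\theta\rangle\big|\leq6|t|.
\]
\end{lemma}

\begin{proof}
Fix $X\in\{R,B,E\}$. Take Schmidt decompositions $\theta'=\sum_i\sqrt{p_i}\,a_i\otimes b_i$ and $\theta=\sum_j\sqrt{q_j}\,c_j\otimes d_j$ between $X$ and the rest. The numbers $m_{ij}=|\langle a_i|c_j\rangle\langle b_i|d_j\rangle|$ have row and column sums at most one, by Cauchy--Schwarz. Since $\sqrt{pq}\,|\ln(p/q)|\leq|p-q|$,
\[
\big|\langle\theta'|\theta_X^{it}\theta\rangle-\langle(\theta'_X)^{-it}\theta'|\theta\rangle\big|\leq|t|\sum_{i,j}(p_i+q_j)m_{ij}\leq2|t|.
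\]
Applying $\theta_X^{it}$ to $\theta$ changes none of its three marginals. We can therefore move the three factors of $e^{itZ(\theta)}$ across one at a time.
\end{proof}

\begin{proof}[Proof of $\geq$ in \eqref{eq:main}]
Choose $\rho\in\mathcal D^*(P)$ with $v(\rho)=v_\varepsilon$, let $\phi,\theta$ be as in Lemma~\ref{lem:kkt}, and take $\eta=1/\sqrt n$.

Suppose first that $\lambda>0$ and $s^2\equiv\Var_\rho(G)>0$. Let $f(x)=\int\hat f(u)e^{iux}du$ be a nonzero, smooth, real function supported in $[-\delta,0]$. Put $\theta_a=Ue^{ia(G-P)}\phi$ and
\[
\psi=\frac1{z_n}f\Big(\frac{G^{(n)}-nP}{\sqrt n}\Big)\phi^{\otimes n},\qquad\Psi=U^{\otimes n}\psi=\frac1{z_n}\int\hat f(u)\,\theta_{u/\sqrt n}^{\otimes n}\,du,
\]
where $z_n$ normalizes $\psi$. This input obeys the energy constraint. By the central limit theorem, $z_n^2\to\E f(s\mathsf N)^2>0$. Write $a=u/\sqrt n$, $a'=u'/\sqrt n$, and $\tau=t/\sqrt n$. Expanding the bra and applying Lemma~\ref{lem:swap}, we obtain
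\begin{equation}
\langle\Psi|e^{i\tau(Z(\Psi)-nC)}\Psi\rangle=\frac1{z_n^2}\iint\overline{\hat f(u)}\hat f(u')\,k_n^n\,du\,du'+O(n^{-1/2}), \label{eq:char}
\end{equation}
where $k_n=\langle e^{-i\tau(Z(\theta_a)-C)}\theta_a|\theta_{a'}\rangle$.

The path $\theta_a$ is $C^1$ and tame. Lemma~\ref{lem:cont}(iii) and \eqref{eq:kkt} give $I(\theta_a)=C+o(a)$. Set $\omega=(e^{-i\tau(Z(\theta_a)-C)}-I)\theta_a$. Then $k_n$ is the sum of three terms, which we expand for fixed $t,u,u'$ using Lemmas~\ref{lem:cont} and~\ref{lem:kkt}:
\begin{align*}
\langle\theta_a|\theta_{a'}\rangle&=1-\tfrac12s^2(a'-a)^2+o(1/n),\\
\langle\omega|\theta_a\rangle&=-\tfrac12\tau^2(v_\varepsilon+\lambda^2s^2)+o(1/n),\\
\langle\omega|\theta_{a'}-\theta_a\rangle&=-\tau(a'-a)\lambda s^2+o(1/n).
\end{align*}
Hence $k_n^n\to\exp[-\frac12t^2v_\varepsilon-\frac12s^2(u'-u+\lambda t)^2]$. Since $|k_n|\leq1$, dominated convergence shows that \eqref{eq:char} tends to
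\[
e^{-t^2v_\varepsilon/2}\;\E\big[f(s\mathsf N)^2e^{i\lambda ts\mathsf N}\big]\big/\E f(s\mathsf N)^2 .
\]
Thus $(Z(\Psi)-nC)/\sqrt n$ converges in law to $\sqrt{v_\varepsilon}\,\mathsf N$ plus an independent variable with values in $[-\lambda\delta,0]$. So \eqref{eq:test} holds for large $n$ with $r=nC+L\sqrt n$, for any $L<\sqrt{v_\varepsilon}\,\Phi^{-1}(\varepsilon)-\lambda\delta$. Now let $\delta\to0$.

If $\lambda>0$ and $s=0$, then $\psi=\phi^{\otimes n}$ obeys the constraint, and the central limit theorem applies directly.

If $P>P_{\rm sat}$, then $v=V$ on $\mathcal D^*(P)$. Mixing $\rho$ with an optimal state of energy below $P$, and using continuity of $v$, we may assume that $\Tr\{G\rho\}<P$. Use $\psi=\phi^{\otimes n}$. The encoder tests whether $G^{(n)}\leq nP$ and substitutes the ground state on failure. Failure has probability $o(1)$ by the law of large numbers, so the gentle measurement lemma shows that the error changes by $o(1)$.
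\end{proof}

\subsection{Upper bound}

We deduce the converse from the following more general statement.

\begin{proposition}\label{prop:conv}
Let $P>0$ and $L\in\mathbb R$. For each $n$ in an infinite set, let $\psi\in RA^n$ be a unit vector, where $R$ may depend on $n$. Suppose that $\psi_{A^n}$ is permutation invariant and supported where $G^{(n)}\leq nP$. Let $0\leq T\leq I$ on $RB^n$ satisfy $\Tr\{T(\psi_R\otimes\sigma)\}\leq e^{-nC-L\sqrt n}$ for every state $\sigma$. Then
\begin{equation}
\limsup_n\|T^{1/2}U^{\otimes n}\psi\|^2\leq\sup_{\rho\in\mathcal D^*(P)}\Pr\{\sqrt{v(\rho)}\,\mathsf N\geq L\}. \label{eq:conv}
\end{equation}
\end{proposition}

The reduction is that of Matthews and Wehner \cite{MW14}. A shared random permutation of the channel uses makes the average input of a code permutation invariant. Let $\psi$ purify the joint state of the message, the receiver's share of the entanglement, and $A^n$. Let $R$ comprise everything except $A^n$, and let $T$ test whether the decoder outputs the message. The success probability is $\|T^{1/2}U^{\otimes n}\psi\|^2$. The message is independent of the receiver's share, so $\Tr\{T(\psi_R\otimes\sigma)\}=1/M$ for every $\sigma$. If $L>\sqrt{v_\varepsilon}\,\Phi^{-1}(\varepsilon)$, the right side of \eqref{eq:conv} is less than $1-\varepsilon$. This gives $\leq$ in \eqref{eq:main}.

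We need two lemmas. The first is a conditioning argument of the kind used by Brand\~ao and Harrow \cite{BH17}.

\begin{lemma}\label{lem:cond}
Let $\dim A=d<\infty$, let $n$ be large, and let $\psi_{A^n}$ be permutation invariant. There are $k\leq n^{2/5}$ and an orthonormal basis $\{|x\rangle\}$ of $A^k$ with the following property. Write $\psi=\sum_x\sqrt{p_x}\,|x\rangle\otimes\psi_x$ and $m=n-k$, and let $\bar\rho_x$ be the marginal of $\psi_x$ on one input. For all $x$ outside a set of probability at most $n^{-1/15}\ln d$, every operator $Q$ on $A$ satisfies
\begin{equation}
\big\|\big(Q^{(m)}-m\Tr\{\bar\rho_xQ\}\big)\psi_x\big\|\leq4n^{11/12}\|Q\|. \label{eq:conc}
\end{equation}
\end{lemma}

\begin{proof}
Measure the inputs one after another. Given the history $x$, choose the next basis to maximize the mutual information $\iota_x$ between its outcome and one unmeasured input. The unmeasured inputs remain permutation invariant, and $\iota_x$ is the expected decrease in the entropy of one of them. The total expected decrease is at most $\ln d$. Hence $\E\iota_x\leq n^{-2/5}\ln d$ after some number $k\leq n^{2/5}$ of steps. By Markov's inequality, $\iota_x\leq n^{-1/3}$ outside a set of the stated probability.

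For such $x$ and Hermitian $Q$, apply Pinsker's inequality to a measurement in the eigenbasis of $Q$. It bounds the covariance of $Q$ on two different inputs by $\sqrt{2\iota_x}\|Q\|^2$. So $Q^{(m)}$ has variance at most $4n^{11/6}\|Q\|^2$. For general $Q$, treat the Hermitian and anti-Hermitian parts separately.
\end{proof}

The second lemma is our one-shot converse. It shifts a contour through a family of complex powers, as in interpolation arguments such as \cite{Wil15}. Let $U$ act between finite-dimensional spaces. Let $\rho$ be a faithful input such that the marginals $\sigma_B,\sigma_E$ of $U\rho U^\dag$ are faithful. Define
\begin{equation}
Y\equiv\ln\sigma_E-\ln\sigma_B,\qquad\Lambda\equiv-\ln\rho,\qquad U_z\equiv e^{zY}Ue^{z\Lambda}.
\end{equation}
For $\psi\in RA^m$, $r\in\mathbb R$, $w\geq1$, and $0<\eta<1/w$, put
\begin{equation}
\xi(z)\equiv U_z^{\otimes m}\psi,\qquad h(z)\equiv\frac{e^{-rz}}{2\pi i\,z(1-wz)},\qquad\chi\equiv\int_{\re z=\eta}h(z)\xi(z)\,dz. \label{eq:chi}
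\end{equation}
For real $x$, the residue theorem gives
\begin{equation}
\int_{\re z=\eta}h(z)e^{zx}dz=\min\{1,e^{(x-r)/w}\}. \label{eq:step}
\end{equation}

\begin{lemma}\label{lem:contour}
For every bounded $T\geq0$ on $RB^m$,
\[
\|T^{1/2}(U^{\otimes m}\psi-\chi)\|^2\leq e^r\Tr\{T(\psi_R\otimes\sigma_B^{\otimes m})\}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\sum_j|j\rangle_{A'}|j\rangle_A$. The vector $U\rho^{1/2}\Omega$ purifies $\sigma_E$, so the marginal of $\sigma_E^{-1/2}U\rho^{1/2}\Omega$ on $A'B$ is a projector. Therefore the marginal of $U_{-1/2}\Omega$ on $A'B$ is at most $I\otimes\sigma_B$. Write $\psi=(X\otimes I)\Omega^{\otimes m}$, where $XX^\dag=\psi_R$. It follows that
\begin{equation}
\xi(z)_{RB^m}\leq\psi_R\otimes\sigma_B^{\otimes m} \label{eq:dom}
\end{equation}
at $z=-1/2$. An imaginary part of $z$ adds unitaries on $A^m$ and $E^m$, and a unitary on $B^m$ that commutes with $\sigma_B^{\otimes m}$. So \eqref{eq:dom} holds on the whole line $\re z=-1/2$.

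The function $\xi$ is entire and bounded on vertical strips. Moving the contour past the pole at zero gives $\chi-\xi(0)=\int_{\re z=-1/2}h\xi\,dz$. On that line $|1-wz|\geq|z|$, and so $\int|h|\,|dz|\leq e^{r/2}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Put $\ell=\ln n$, $\gamma=n^{1/200}$, $\mu=\gamma^8/\sqrt n$, $\eta=n^{-2}$, and $r=nC+L\sqrt n-n^{9/20}$.

\medskip\noindent\emph{Step 1: Reduction.}
Each input lies in $A_n=\operatorname{span}\{e_j:g_j\leq nP\}$, whose dimension $d$ is at most polynomial in $n$. Compress $U|_{A_n}$ by large finite-rank projectors on $B$ and $E$, and take the isometric part. This gives an isometry $U_n$ with $\|U_n-U|_{A_n}\|\leq n^{-2}$. By Lemma~\ref{lem:cont} and compactness, we can also ensure that its mutual information $I_n$ is within $1/n$ of $I$ for all states on $A_n$. Restrict the output spaces to the supports of the marginals of $U_nU_n^\dag$, so that faithful inputs have faithful output marginals. Replacing $U$ by $U_n$ changes $\|T^{1/2}U^{\otimes n}\psi\|$ by at most $1/n$.

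Apply Lemma~\ref{lem:cond}, and call $x$ good if \eqref{eq:conc} holds. For good $x$, define $\chi_x$ from $U_n$ and $\psi_x$ by \eqref{eq:chi}, with $\rho$ and $w$ chosen in Step~2. For other $x$, put $\chi_x=U_n^{\otimes m}\psi_x$. The vectors $U_n^{\otimes k}|x\rangle$ are orthonormal, and $p_x(\psi_x)_R\leq\psi_R$. Applying Lemma~\ref{lem:contour} to the partial expectation of $T$ in $U_n^{\otimes k}|x\rangle$, we find that
\[
\|T^{1/2}U_n^{\otimes n}\psi\|\leq\Big(\sum_xp_x\|\chi_x\|^2\Big)^{1/2}+d^ke^{-n^{9/20}/2}.
\]
The last term tends to zero, as does the probability that $x$ is not good. It therefore suffices to bound $\|\chi_x\|^2$ along an arbitrary sequence of good $x$, and we may pass to subsequences.

From now on we write $\psi,\bar\rho,\chi$ for $\psi_x,\bar\rho_x,\chi_x$. Since $G\geq0$, the vector $\psi$ is still supported where $G^{(m)}\leq nP$.

\medskip\noindent\emph{Step 2: Choice of $\rho$ and $w$.}
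Let $\rho$ maximize
\[
I_n(\rho)-\lambda\Tr\{G\rho\}-\mu\|\rho-\bar\rho\|_1+(n^2d)^{-1}\ln\det\rho
\]
over states on $A_n$. The last term makes $\rho$ faithful. The gradient of $I_n$ at $\rho$ is $D\equiv\Lambda+U_n^\dag YU_n$, and $\Tr\{\rho D\}=I_n(\rho)$. By concavity, $\Tr\{\rho'D\}\geq I_n(\rho')\geq0$ for all states $\rho'$, so $D\geq0$. The optimality condition reads
\begin{equation}
D-\Xi-\nu=\lambda G-H,\qquad H\equiv(n^2d)^{-1}\rho^{-1}. \label{eq:opt}
\end{equation}
Here $\nu$ is real, and $\Xi$ is Hermitian with $\|\Xi\|\leq\mu$ and $\Tr\{\Xi(\rho-\bar\rho)\}=\mu\|\rho-\bar\rho\|_1$. Define
\[
\Delta\equiv C+\lambda(\Tr\{G\rho\}-P)-I(\rho)+\mu\|\rho-\bar\rho\|_1.
\]
By \eqref{eq:lagr}, $\Delta\geq\mu\|\rho-\bar\rho\|_1$. Taking the trace of \eqref{eq:opt} against $\rho$ gives
\begin{equation}
\nu+\Tr\{\bar\rho\,\Xi\}+\lambda P=C-\Delta+O(1/n). \label{eq:nu}
\end{equation}
Thus $\nu$ is bounded above. Evaluating \eqref{eq:opt} in $e_1$ gives $\nu\geq-1$. Equation \eqref{eq:opt} also gives $\|H\|=O(n)$, so $\|\rho^{-1}\|$ is at most polynomial in $n$.

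By \eqref{eq:proj} of the appendix, with the identity on a $d$-dimensional $R$, we have $\Tr\{\rho\,U_n^\dag e^{\pm Y}U_n\}\leq d$. Hence $\|U_n^\dag e^{\pm Y}U_n\|$ is at most polynomial in $n$ as well. Consequently, for each fixed $j$,
\begin{equation}
\|\Lambda\|=O(\ell),\qquad\|D\|=O(\ell),\qquad\|U_n^\dag|Y|^jU_n\|=O(\ell^j). \label{eq:norms}
\end{equation}

We distinguish two cases. In the \emph{near case} $\Delta\leq\gamma^3/\sqrt n$, we have $\|\rho-\bar\rho\|_1\leq\gamma^{-5}$, and we take $w=\sqrt n/\gamma$. In the \emph{far case} $\Delta>\gamma^3/\sqrt n$, we take $w=\gamma^2\sqrt n$. With $\tau\equiv\gamma/w$, both cases satisfy
\begin{equation}
\tau\leq\gamma^2/\sqrt n,\qquad n\tau^2\|\rho-\bar\rho\|_1=O(1/\gamma). \label{eq:tau}
\end{equation}

\medskip\noindent\emph{Step 3: The energy constraint.}
Put $F=D-\Xi-\nu$, so that $\lambda G=F+H$ and $\|F\|=O(\ell)$. The exponential is not operator monotone, so we must correct $F$ before $F\leq\lambda G$ yields a tail bound.

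Fix $a>0$. Implied constants may depend on $a$, but $\chi$ does not. Let $s=a/\sqrt n$ and
\[
S\equiv H(H+2/s)^{-1},\qquad\Gamma\equiv FSF.
\]
Expanding $(H+2/s+F)S(H+2/s+F)\geq0$ shows that
\[
e^{s\lambda G}\geq I+s(F+H)+\tfrac12s^2(F+H)^2\geq I+sF+\tfrac12s^2(F^2-\Gamma).
\]
For large $n$, the right side equals $e^{sF'}$ for a Hermitian $F'=F-s\Gamma/2+O(s^2\ell^3)$. Thus
\begin{equation}
D=F'+\nu+\Xi',\qquad\Xi'=\Xi+s\Gamma/2+O(s^2\ell^3),\qquad\|\Xi'\|\leq2\mu. \label{eq:split}
\end{equation}
Let $X_0$ be the outcome of measuring $(F')^{(m)}$ in $\psi$. Tensor powers preserve the order of positive operators, so $\E e^{sX_0}\leq e^{s\lambda nP}$. Therefore
\begin{equation}
\Pr\{X_0>\lambda nP+\sqrt{n/a}\}\leq e^{-\sqrt a}. \label{eq:tail}
\end{equation}

\medskip\noindent\emph{Step 4: The norm of $\chi$.}
Let $W=U_n^\dag Y^2U_n-(U_n^\dag YU_n)^2\geq0$ and $v_n=\Tr\{\rho W\}$. For $|t|,|t'|\leq\tau$ and $u=t-t'$, a second-order expansion using \eqref{eq:norms} and \eqref{eq:split} gives
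\[
U_{it'}^\dag U_{it}=e^{-it'\Lambda}U_n^\dag e^{iuY}U_ne^{it\Lambda}=e^{iu(F'+\nu)}e^Q+O(\tau^3\ell^3+\tau^2\mu\ell),
\]
where
\[
Q=iu\,\Xi'+\tfrac12(t^2-t'^2)[\Lambda,D]-\tfrac12u^2W.
\]
Since $Q+Q^\dag\leq0$, both $U_{it'}^\dag U_{it}$ and $e^{iu(F'+\nu)}e^Q$ are contractions. Their $m$th tensor powers therefore differ by $O(\gamma^{12}\ell/\sqrt n)$.

Let $q=m\Tr\{\bar\rho Q\}$, so that $\re q\leq0$. We have $\|Q\|=O(\gamma^{10}/n)$. Duhamel's formula and \eqref{eq:conc} give
\[
\|e^{Q^{(m)}}\psi-e^q\psi\|\leq\|(Q^{(m)}-q)\psi\|=O(n^{-1/30}).
\]
Since $\rho$ commutes with $\Lambda$, we have $\Tr\{\rho[\Lambda,D]\}=0$. Then \eqref{eq:tau} implies that
\[
q=ium\Tr\{\bar\rho\,\Xi'\}-\tfrac12mu^2v_n+O(\ell^2/\gamma).
\]
Combining these estimates, we obtain
\begin{equation}
\langle\xi(it')|\xi(it)\rangle=\E e^{i(t-t')X}+O(\ell^2/\gamma),\qquad X\equiv X_0+m(\nu+\Tr\{\bar\rho\,\Xi'\})+\sqrt{mv_n}\,\mathsf N, \label{eq:gram}
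\end{equation}
with $\mathsf N$ independent of $X_0$.

The bounds of Step~2 give $\|\xi(\eta+it)-\xi(it)\|=O(\ell/n)$ for all real $t$. Likewise, $e^{(\eta+it)X}-e^{itX}$ has $L^2$ norm $O(\ell/n)$. On the line $\re z=\eta$, the integral of $|h|$ is $O(\ell)$, and the part with $|t|>\tau$ contributes $O(1/(w\tau))=O(1/\gamma)$. Write $\|\chi\|^2$ as a double integral, insert \eqref{eq:gram}, and use \eqref{eq:step}. The result is
\begin{equation}
\|\chi\|^2=\E\min\{1,e^{2(X-r)/w}\}+O(\ell^4/\gamma). \label{eq:norm}
\end{equation}
By \eqref{eq:nu}, \eqref{eq:split}, \eqref{eq:tail}, and $k=o(\sqrt n)$, outside an event of probability at most $e^{-\sqrt a}$ we have
\begin{equation}
X\leq nC-m\Delta+\sqrt n\,\Big(a^{-1/2}+\tfrac a2\Tr\{\bar\rho\Gamma\}+o(1)\Big)+\sqrt{mv_n}\,\mathsf N. \label{eq:X}
\end{equation}

\medskip\noindent\emph{Step 5: The limit.}
In the far case, $m\Delta/w\to\infty$, while $\|\Gamma\|$ and $v_n$ are $O(\ell^2)$. Thus $\limsup\|\chi\|^2\leq e^{-\sqrt a}$ for every $a$, and so $\|\chi\|\to0$.

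In the near case, $\Tr\{G\bar\rho\}\leq nP/m$. Along a subsequence, $\bar\rho$ and $\rho$ therefore converge to a state $\rho_*$ with $\Tr\{G\rho_*\}\leq P$. Let $\phi_n\to\phi_*$ be the canonical purifications of $\rho$ and $\rho_*$, and let $\theta_n=U_n\phi_n\to\theta_*=U\phi_*$.

This sequence is tame. Indeed, the sum of the eigenvalues of $\rho$ beyond the $j$th is $O(j^{-1/K})+\gamma^{-5}$, by \eqref{eq:tame} for $\bar\rho$. The sum vanishes for $j\geq d$, and $d$ is at most polynomial in $\gamma$.

Now $Z(\theta_n)\theta_n=(YU_n+U_n\Lambda)\phi_n$, and $U_n^\dag\to U^\dag$ strongly. Lemma~\ref{lem:cont}(ii) gives
\begin{equation}
D\phi_n\to U^\dag Z(\theta_*)\theta_*,\qquad v_n=\|Z(\theta_n)\theta_n\|^2-\|D\phi_n\|^2\to\|(I-UU^\dag)Z(\theta_*)\theta_*\|^2. \label{eq:lim}
\end{equation}
In particular, the vectors $F\phi_n$ form a relatively compact set. Extend $S$ by zero outside $A_n$. We have $0\leq S\leq I$, and $\langle e_j|S|e_j\rangle\leq s(\lambda g_j+\|F\|)/2\to0$ for each $j$. So $S\to0$ strongly, and $\Tr\{\rho\Gamma\}=\langle F\phi_n|SF\phi_n\rangle\to0$. Since $\|\Gamma\|\,\|\rho-\bar\rho\|_1\to0$, it follows that $\Tr\{\bar\rho\Gamma\}\to0$.

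By \eqref{eq:conc} and \eqref{eq:split}, $X/m-\Tr\{\bar\rho D\}\to0$ in probability. Also $\Tr\{\bar\rho D\}=I_n(\rho)+o(1)\to I(\rho_*)$. If $I(\rho_*)<C$, then \eqref{eq:norm} gives $\|\chi\|\to0$. Otherwise $\rho_*\in\mathcal D^*(P)$, and $v_n\to v(\rho_*)$ by \eqref{eq:kkt} and \eqref{eq:lim}. As $w=o(\sqrt n)$, equations \eqref{eq:norm} and \eqref{eq:X} give
\[
\limsup\|\chi\|^2\leq\Pr\{\sqrt{v(\rho_*)}\,\mathsf N\geq L-2a^{-1/2}\}+e^{-\sqrt a}.
\]
Letting $a\to\infty$ proves the proposition, and with it Theorem~\ref{thm:main}.
\end{proof}

\section{Extension to mean energy constraints}\label{sec:mean}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Choose $p\in(1-\varepsilon,1)$ with $P/p\neq P_{\rm sat}$. With probability $p$, the encoder uses a code from Theorem~\ref{thm:main} with energy $P/p$ and error $1-(1-\varepsilon)/p$. Otherwise it sends the ground state. This achieves the rate $C(P/p)$ under the mean constraint. Let $p\to1-\varepsilon$.

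Conversely, let $P'>P/(1-\varepsilon)$, and suppose that codes of rate at least $C(P')+\delta$ exist for infinitely many $n$. Form $\psi$ and $T$ as after Proposition~\ref{prop:conv}, and let $\Pi$ project onto $G^{(n)}\leq nP'$. Markov's inequality gives $\|(I-\Pi)\psi\|^2\leq P/P'<1-\varepsilon$. The normalization of $\Pi\psi$ therefore has $R$-marginal at most $\psi_R/\varepsilon$. Proposition~\ref{prop:conv} applies to it at energy $P'$ for every $L$, so $\|T^{1/2}U^{\otimes n}\Pi\psi\|\to0$. The success probability is then at most $P/P'+o(1)$, a contradiction. Continuity of $C$ on $(0,\infty)$ completes the proof.
\end{proof}

\section{Second-order coding rate for bosonic Gaussian channels}\label{sec:gauss}

\subsection{The dispersion}

The thermal state $\rho$ with mean photon number $N$ attains $C(N)$ \cite{HW01}. It is the only optimizer. Indeed, $I=H(B)+H(B|E)$, the conditional entropy is concave, the entropy is strictly concave, and the channel is injective because $\kappa>0$. Since $C$ is unbounded, $P_{\rm sat}=\infty$.

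Purify $\rho$ by the two-mode squeezed vacuum $\phi$. Diagonalizing the covariance matrix of the output gives
\[
a_B=\sqrt{c_+}\,f_++\sqrt{c_-}\,f_-^\dag,\qquad a_R=\sqrt{c_+}\,f_-+\sqrt{c_-}\,f_+^\dag,
\]
where $f_\pm$ are independent thermal modes with means $N_\pm$. Let $E$ consist of modes $a_\pm$ that purify $f_\pm$ in two-mode squeezed vacua, omitting a mode if $N_\pm=0$. This defines $\theta=U\phi$. In terms of photon numbers,
\begin{equation}
Z(\theta)=\ln(1+1/N)\,n_R+Y_0+\text{const},\qquad Y_0\equiv\beta_Bn_B-\beta_+n_+-\beta_-n_-. \label{eq:Zg}
\end{equation}
Wick's theorem gives $\Var n_R=u(N)$, $\Var n_X=u_X$, $\Cov(n_+,n_-)=0$, and
\[
\Cov(n_R,n_B)=\kappa u(N),\qquad\Cov(n_B,n_\pm)=c_\pm u_\pm,\qquad\Cov(n_R,n_\pm)=c_\mp u_\pm.
\]
Since $G\phi=n_R\phi$, Lemma~\ref{lem:kkt} gives $\Cov(Z,n_R)=\lambda u(N)$. Hence
\[
v(\rho)=\Var Y_0-\Cov(Y_0,n_R)^2/u(N),
\]
which is \eqref{eq:vN}. Theorem~\ref{thm:main} now yields \eqref{eq:g1}.

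We also need that $v(N)>0$. Otherwise $Y_0+cn_R$ is constant on $\theta$ for some $c$, so the state is invariant under the phase rotations that this operator generates. As $\langle a_Ra_B\rangle\neq0$, this forces $c=-\beta_B$. If $N_->0$, then $\langle a_Ra_-\rangle\neq0$ forces $c=\beta_-$, which is impossible. If $N_+>0$, then $\langle a_Ba_+\rangle\neq0$ forces $\beta_B=\beta_+$, which is impossible because $N_B>N_+$. So $N_\pm=0$, and the channel is the identity.

\subsection{Mean photon-number constraint}

\begin{proof}[Proof of \eqref{eq:g2}]
Let $N=P/(1-\varepsilon)$, and evaluate $C$, $\lambda$, $v$, and $\theta$ at $N$.

\medskip\noindent\emph{Conditioning on the photon number.}
The pure Gaussian state $\theta$ satisfies $n_R+n_+=n_B+n_-$. It is therefore proportional to $\exp(\sum\mathsf K_{xy}a_x^\dag a_y^\dag)|0\rangle$, with $x\in\{R,+\}$ and $y\in\{B,-\}$. The joint generating function of the photon numbers is proportional to
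\[
\det\big(I-\operatorname{diag}(z_R,z_+)\,\mathsf K\operatorname{diag}(z_B,z_-)\,\mathsf K^\dag\big)^{-1},
\]
and the determinant is affine in $z_R$. So the characteristic function of $Z$ given $n_R=j$ has the form $\alpha_0(t)\alpha_1(t)^j$.

Consider the sum of $n$ independent copies of $Z$, conditioned on their values of $n_R$. Its law depends only on the total $q$ of those values. Denote this variable by $S_q$. By Lemma~\ref{lem:kkt}, the conditional mean of $Z$ is $C+\lambda(j-N)$. The conditional variance is affine in $j$ and averages to $v$. Hence
\begin{equation}
\E S_q=nC+\lambda(q-nN),\qquad\Var S_q=nv+O(|q-nN|). \label{eq:Sq}
\end{equation}
Suppose that $|q-nN|=O(\sqrt{n\ln n})$. Spreading the photons evenly writes $S_q$ as a sum of independent variables drawn from finitely many laws with exponential tails. Cram\'er's theorem \cite[Chapter~VIII]{Pet75} then gives, uniformly for $0\leq x\leq\sqrt{\ln n}$,
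\begin{equation}
\Pr\{S_q<\E S_q-x\sqrt{\Var S_q}\}=(1+o(1))\,\Phi(-x). \label{eq:cramer}
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $q=\lfloor nN(1-\delta/\sqrt n)\rfloor$ and $r=\E S_q-\sqrt{\ln n\cdot\Var S_q}$. Then $\Pr\{S_q<r\}=o(n^{-1/2})$. Let $\Pi$ project $R^n$ onto $q$ photons, and put $\Psi=\Pi\theta^{\otimes n}/\sqrt{p_q}$. The local limit theorem shows that the probability $p_q$ is of order $n^{-1/2}$. The corresponding input has exactly $q$ photons. Moreover, $\Psi_{R^n}\otimes\Psi_{B^n}\leq p_q^{-2}\omega$, where $\omega=(\theta_R\otimes\theta_B)^{\otimes n}$.

We use Li's test \cite{Li14} in the binned form of \cite[Lemma~5]{BC26}. Let $\theta_{RB}^{\otimes n}=\sum_ia_i|y_i\rangle\langle y_i|$ be a spectral decomposition. Let $Q_k$ be the spectral projector of $\omega$ for $(e^{-k-1},e^{-k}]$, which commutes with $\Pi$. Let $T$ project onto $\bigoplus_k\operatorname{span}\{Q_k\Pi y_i:a_i\geq e^{r-k-1}\}$. Then
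\[
\Tr\{T\omega\}\leq\sum_i\ \sum_{k:\,e^{-k}\leq a_ie^{1-r}}e^{-k}\leq5e^{-r}.
\]
The Schmidt decomposition of $\theta^{\otimes n}$ splits $\Psi$ into orthogonal terms indexed by $(i,k)$. The projector $T$ fixes those with $a_i\geq e^{r-k-1}$, and their total weight is at least $\Pr\{S_q\geq r\}$. So $\langle\Psi|T|\Psi\rangle\geq1-o(n^{-1/2})$.

The coding result following \eqref{eq:test}, with $\eta=1/n$, now gives a code with $\ln M\geq r-O(\ln n)$ and error at most $\delta/\sqrt n$. Use this code with probability $nP/q$, and send the vacuum otherwise. The mean constraint holds, and the success probability is at least $1-\varepsilon$. By \eqref{eq:Sq},
\[
r=nC-\sqrt{vn\ln n}-\lambda N\delta\sqrt n+o(\sqrt n).
\]
Let $\delta\to0$.

\medskip\noindent\emph{Upper bound.}
Let $\hat Z$ be the operator on $BE$ obtained from \eqref{eq:Zg} by substituting $n_B+n_--n_+$ for $n_R$. For the thermal input, $U_z=e^{z\hat Z}U$. If $\psi$ has bounded photon number, then $\xi(z)$ is bounded and continuous on $-1/2\leq\re z\leq\eta$ for small $\eta$, and analytic inside. This follows from $\E e^{-Z}\leq1$ and Lemma~\ref{lem:cont}(i). The proof of Lemma~\ref{lem:contour} therefore applies. For $w=1$, it gives the conclusion of that lemma with
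\[
\chi=\min\{1,e^{\hat Z^{(n)}-r}\}\,U^{\otimes n}\psi.
\]
The conclusion extends to every $\psi$ by truncating the photon number, which can only decrease $\psi_R$.

The operators $U^\dag e^{it\hat Z}U$ are diagonal in the Fock basis. So $\hat Z^{(n)}$ is distributed as $S_q$, where $q$ is the random total photon number of the input. Taking $r=\ln M-2\ln n$, we find that every code satisfies
\begin{equation}
1-\varepsilon\leq\E_q\,\pi(q)+O(1/n),\qquad\pi(q)\equiv\Pr\{S_q\geq\ln M-3\ln n\}. \label{eq:gconv}
\end{equation}

Suppose that $\ln M\geq nC-\sqrt{vn\ln n}+\delta\sqrt n$, and put $q_0=nN+\delta\sqrt n/(2\lambda)$. We claim that $\pi(q)\leq q/q_0+O(1/n)$, uniformly in $q$. This is trivial for $q\geq q_0$. Otherwise, write $q=q_0-y\sqrt n$.

If $y\leq2\sqrt{v\ln n}/\lambda$, then \eqref{eq:Sq} and \eqref{eq:cramer} give
\[
1-\pi(q)\geq(1+o(1))\,\Phi\big(-\sqrt{\ln n}+\delta/(4\sqrt v)\big).
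\]
This is of larger order than $\sqrt{(\ln n)/n}$, so it exceeds $1-q/q_0$. For larger $y$, Chebyshev's inequality gives $\pi(q)=O(y^{-2})$. This is $o(1)$ when $q\geq q_0/2$, and $O(1/n)$ when $q<q_0/2$. The claim follows.

Since $\E q\leq nP=(1-\varepsilon)nN$, equation \eqref{eq:gconv} now gives $1\leq nN/q_0+O(1/n)$. This is false for large $n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the growth condition \eqref{eq:growth}, and away from the saturation energy, the entanglement-assisted dispersion with a strict energy bound is the squared norm of the part of $Z(\theta)\theta$ orthogonal to the range of the channel isometry. The remainder of the mutual information variance comes from energy fluctuations. The sequential decoder of \cite{OMW19} attains the optimal second-order rate once these fluctuations are removed from the shared state.

We have not settled the lower bound at $P=P_{\rm sat}$, or the second-order term under a mean constraint for general channels. It would also be interesting to know whether \eqref{eq:growth} can be weakened to $\Tr\{e^{-\beta G}\}<\infty$ for all $\beta>0$.

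\appendix
\section{Proof of Lemma~\ref{lem:cont}}\label{app}

(i) The marginal of $\theta_E^{-1/2}\theta$ on $RB$ is a projector. In infinite dimensions, we apply this to finitely many Schmidt terms and use monotone convergence. For $X_R\geq0$, it follows that
\begin{equation}
\langle\theta|X_R\otimes\theta_B\otimes\theta_E^{-1}|\theta\rangle\leq\Tr\{X_R\}, \label{eq:proj}
\end{equation}
and the same holds with $B$ and $E$ exchanged.

Let $l_R,l_B,l_E$ be the jointly measured values of $-\ln\theta_R,-\ln\theta_B,-\ln\theta_E$. Taking $X_R=\theta_R$ and using Markov's inequality gives $\Pr\{|l_B-l_E|>l_R+y\}\leq2e^{-y}$. Let $j$ be the index of the eigenvalue observed on $R$. Then $\E[e^{l_R}j^{-2}]\leq\sum_jj^{-2}<2$, and $\Pr\{j>k\}\leq ck^{-\alpha}$. So $l_R$ has uniformly exponential tails, and hence so does $Z=l_R+l_B-l_E$.

(ii) Let $e$ be an eigenvector of $\theta_X$ with eigenvalue $p>0$. Then $\|((\theta_n)_X-p)e\|\to0$, and so $(\theta_n)_X^{it}e\to p^{it}e$. Since $\theta$ lies in the tensor product of the supports of its marginals, $e^{itZ(\theta_n)}\theta_n\to e^{itZ(\theta)}\theta$ for every real $t$. Moreover,
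\[
\big\|(it)^{-1}(e^{itZ(\theta)}-I)\theta-Z(\theta)\theta\big\|\leq\tfrac12|t|\,\|Z(\theta)^2\theta\|.
\]
By (i), the right side is $O(|t|)$ uniformly over the closure of the family, which is also tame. Let $n\to\infty$ and then $t\to0$.

(iii) In finite dimensions, the derivative of $-\Tr\{(\theta_X+\delta)\ln(\theta_X+\delta)\}$ along a path of unit vectors is $-2\re\langle\dot\theta|\ln(\theta_X+\delta)\theta\rangle$. This converges uniformly as $\delta\to0$, which proves the formula.

In general, apply to the path finite-rank projectors on $R$, $B$, and $E$ that increase to the identity, and renormalize. The resulting paths converge in $C^1$ on compact intervals. They form a tame family, because $\sum_{j>k}p_j$ is the squared distance to the vectors of Schmidt rank at most $k$, and local contractions do not increase this distance. By (i), (ii), and dominated convergence, the integrated form of the identity passes to the limit. The integrand is continuous by (ii), which proves (iii).\hfill$\square$

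\end{document}
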